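# The trade-off between the two Kullback–Leibler risks in density aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well a single aggregate of $M$ densities can perform in both directions of the Kullback–Leibler divergence. For densities whose ratios are at most $e^s$, we determine, up to absolute constants, all achievable pairs $(x/n,y/n)$ of forward and reverse risks, where $n$ is the sample size. The boundary is the curve $e^{-x/M}+e^{-y/s}=1$, cut off at $x=\log M$ and at $y=s\log(1+M/s)$. In particular, the optimal rate for the symmetrized divergence is $n^{-1}\log\binom{M+s}{M}$. The upper bounds are oracle inequalities. For large $M$ and $s$ we also find the exact asymptotic constant.

## 1. Introduction

We observe independent variables $X_1,\dots,X_n$ with an unknown density $f$, and we are given a dictionary of densities $f_1,\dots,f_M$. The Kullback–Leibler (KL) divergence $K(f|g)=\int f\log(f/g)$ gives an aggregate $\hat f$ two different losses. The *forward* loss $K(f|\hat f)$ penalizes it for missing mass of $f$. The *reverse* loss $K(\hat f|f)$ penalizes it for putting mass where $f$ has little.

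Lecué (2006, Theorem 3) proves the same lower bound $\log M/n$ for both losses, with the same dictionary. He matches the forward bound with the progressive mixture of Yang (2000) and Catoni (2004), and leaves the reverse bound unmatched. Can one aggregate attain both bounds? If it cannot, how much of one risk must be given up to reduce the other?

The forward loss has since been studied in depth. Butucea et al. (2017) give optimal deviation bounds for bounded log-densities. Compton et al. (2026) give optimal deviation bounds for arbitrary dictionaries containing $f$. Less is known about the reverse loss. Liu, Wei and Zimmert (2026) study it under a likelihood ratio bound in policy distillation, which is a different statistical model. For density aggregation with ratios at most $e^s$, the best bound we know of is $s\log M/n$. It comes from a Hellinger bound (Birgé, 2006) and the comparison between KL and Hellinger losses (Birgé and Massart, 1998). We know of no earlier study of the two risks jointly.

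We show that the two risks conflict, and we describe the whole trade-off. An aggregate with the optimal forward rate must have reverse risk of order $s\log M/n$. So must every convex combination of a large dictionary. An aggregate that leaves the convex hull can do much better. For fixed $M$, for example, the sum of the two risks can be made of order $(\log s)/n$ rather than $s/n$, and no smaller.

Our procedure starts from a pilot estimator and limits its mass on the sets where some $f_j$ is much smaller than the pilot and few observations have fallen. Comparing masses with empirical masses goes back to Yatracos (1985). Avoiding regions excluded by a hypothesis that is still plausible is the principle of learning from positive examples (Natarajan, 1987).

Section 2 states the results. Section 3 proves the lower bounds, and Section 4 constructs the aggregates.

## 2. Main definition and main results

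Let $M\ge2$, $s\ge8$ and $\eta=2e^{-s}$. We work with
$$\mathcal F_s=\{\text{densities } f \text{ on } [0,1]^d \text{ with } \eta\le f\le2\}.$$
A dictionary consists of $M$ elements of $\mathcal F_s$, and an estimator may be any density. We write $g(B)=\int_Bg$, $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$ and $\log_+=\max(\log,0)$. The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, are absolute.

**Definition 1.** A pair $(x,y)$ is *achievable* if for every dictionary there is an estimator $\hat f$ such that
$$\mathbb E_{f_j}K(f_j|\hat f)\le\frac xn,\qquad \mathbb E_{f_j}K(\hat f|f_j)\le\frac yn,\qquad j=1,\dots,M.$$

The definition places $f$ in the dictionary because the reverse loss admits no oracle inequality with leading constant one once $s$ is large. The constant must be of order $s$ (Theorem 6). Our rates hold for every $f\in\mathcal F_s$ with a leading constant of that order (Theorem 7).

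For $u>0$, define $u^*>0$ by
$$e^{-u}+e^{-u^*}=1 .$$
Put $u_0=\log(1+M/s)$, so that $u_0^*=\log(1+s/M)$.

**Theorem 1.** *Let $n\ge s\log M$, and set*
$$\Gamma(u)=(\log M+Mu^*,\ su),\qquad u_0\le u\le\log M .$$

*(i) For every such $u$, the pair $C\,\Gamma(u)$ is achievable.*

*(ii) Every achievable pair is coordinatewise at least $c\,\Gamma(u)$ for some such $u$.*

This follows from Theorems 4 and 7. Since $u^*\ge e^{-u}$, part (ii) gives $y\ge cs\log(cM/x)$. For large $M$, even a forward risk of $\sqrt M/n$ therefore forces a reverse risk of order $s\log M/n$.

For $\beta\in[0,1]$, put $\alpha=1-\beta$ and
$$R_n(\beta)=\sup_{f_1,\dots,f_M\in\mathcal F_s}\ \inf_{\hat f}\ \max_j\ \mathbb E_{f_j}\big[\alpha K(f_j|\hat f)+\beta K(\hat f|f_j)\big].$$
Lecué's result gives $R_n(0)\asymp\log M/n$. The value $\beta=1$ is the reverse loss, and $\beta=1/2$ is half the symmetrized (Jeffreys) divergence.

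**Theorem 2.** *If $n\ge s\log M$, then*
$$R_n(1)\asymp\frac sn\log\Big(1+\frac Ms\Big),\qquad R_n(1/2)\asymp\frac sn\log\Big(1+\frac Ms\Big)+\frac Mn\log\Big(1+\frac sM\Big).$$
*For integer $s$, the second rate is of order $n^{-1}\log\binom{M+s}{M}$.*

We shall use some elementary facts. For $u\ge u_0$, with $w=1+\log_+(1/u)$,
$$u\ge 1/s,\qquad u^*\asymp we^{-u},\qquad Me^{-u}\le\frac{Ms}{M+s}\le su_0,\qquad \log M\le su_0 .\tag{1}$$

**Proof of Theorem 2.** The upper bounds are Theorem 1(i) at $u_0$. By part (ii), $nR_n(1)\gtrsim su_0$, and $nR_n(1/2)\gtrsim su+Mu^*$ for some $u\ge u_0$. It remains to check that $su+Mu^*\gtrsim Mu_0^*$.

If $M\ge s$, then $Mu_0^*\le s\lesssim su$. If $M<s$ and $u\ge\sqrt{M/s}$, then $su\ge\sqrt{Ms}\ge Mu_0^*$. Otherwise $u^*\gtrsim1+\frac12\log(s/M)\gtrsim u_0^*$. ∎

To state the exact constant, let $k(x,y)=x\log(x/y)-x+y$ and
$$D(v,u)=\big[\alpha k(v,u)+\beta k(u,v)\big]\mathbf 1_{\{u\le v\}},\qquad V=\inf_{u>0}\Big\{\beta su+M\sup_{v>0}e^{-v}D(v,u)\Big\}.$$

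**Theorem 3.** *For all $M\ge2$, $s\ge8$, $\beta\in[0,1]$ and $a\in(0,1)$,*
$$\limsup_{n\to\infty}|nR_n(\beta)-V|\le aV+Ca^{-3}\log^2(Ms).$$

This combines Theorems 5 and 8. Suppose that $\beta>0$ is fixed and that $M,s\to\infty$ with $\log s\asymp\log M$. Then $V\gtrsim\beta\min(M,s)$, so the relative error tends to zero. For the Jeffreys divergence the constant is $2V$, with $\beta=1/2$. It is equivalent to $s\log(M/s)$ when $M/s\to\infty$, and to $(M/e)\log(s/M)$ when $s/M\to\infty$.

## 3. Lower bounds

The function $k$ is nonnegative, jointly convex and homogeneous of degree one, and $K(f|g)=\int k(f,g)$. Hence, for disjoint sets $S_i$,
$$K(f|g)\ge\sum_ik\big(f(S_i),g(S_i)\big).\tag{2}$$
Minimizing $k(x,y)-tx$ over $x$ also gives
$$k(x,y)\ge tx-ye^t\qquad(t\in\mathbb R).\tag{3}$$
For a set $S$ of measure $\delta\le1/4$, the *density with a hole on $S$* is
$$\frac{1-(1-\eta)\mathbf 1_S}{1-(1-\eta)\delta}\in\mathcal F_s .$$
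The symbols $\mathbb P_0,\mathbb E_0$ refer to the uniform density, and $\mathbb P_j,\mathbb E_j$ to $f_j$.

**Theorem 4.** *Let $n\ge s\log M$ and $u_0\le u\le\log M$. There is a dictionary containing the uniform density with the following property. Every estimator such that*
$$\max_j\mathbb E_jK(\hat f|f_j)\le\frac{su}{48n}\tag{4}$$
*satisfies $\mathbb E_0K(1|\hat f)\ge cMu^*/n$. If $u=u_0$, it also satisfies $\mathbb E_0K(\hat f|1)\ge csu_0/n$.*

**Proof.** Put
$$m=M-1,\qquad \delta=\frac{\max(1,u)}{4n},\qquad \theta=\frac{\min(1,u)}2,\qquad p=(1-\delta)^n .$$
Then $\delta\le1/4$, $p\ge e^{-\max(1,u)/2}$ and $mp\ge1/2$. Choose sets $S_1,\dots,S_m$ of measure $\delta$ that are independent under the uniform law. Let $f_j$ have a hole on $S_j$ for $j\le m$, and let $f_M=1$. Consider the set of holes that the estimator avoids,
$$A=\{j\le m:\hat f(S_j)\le\theta\delta\}.$$

We have $f_j(S_j)\le\frac83e^{-s}\delta$ and $\theta\ge1/(2s)$. If $j\notin A$, then (2) gives
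$$K(\hat f|f_j)\ge\theta\delta\,(s-\log(2s)-2)\ge\frac{su}{24n}.$$
So (4) implies $\mathbb P_j(j\in A)\ge1/2$ for every $j\le m$.

Under $\mathbb P_0$, the likelihoods $Z_j=\prod_if_j(X_i)$ are independent, have mean one and are at most $1/p$. The variable $Y=\sum_{j\in A}Z_j$ therefore satisfies
$$\mathbb E_0Y\ge m/2,\qquad \mathbb E_0Y^2\le m^2+m/p\le3m^2 .$$
The Paley–Zygmund inequality and $|A|\ge pY$ yield
$$\mathbb P_0(|A|\ge mp/4)\ge1/48 .\tag{5}$$

On this event, let $U$ be the union of $l=\lceil\min(mp,1/\delta)/4\rceil$ sets $S_j$ with $j\in A$. Since $l\delta\le1/2$, the measure of $U$ is at least $3l\delta/4$, whereas $\hat f(U)\le\theta l\delta$. As $\theta\le1/2$, (2) gives
$$K(1|\hat f)\ge l\delta\,k(3/4,\theta)\gtrsim w\,l\delta,\qquad K(\hat f|1)\ge l\delta\,k(\theta,3/4)\gtrsim l\delta .$$
Finally,
$$l\delta\gtrsim\min\{1,\ Me^{-u}\max(1,u)/n\}.$$
Since $Me^{-u}\le s\le2n$, the right side is $\gtrsim Me^{-u}/n$. With (1), this proves the first claim. At $u=u_0$ we have $Me^{-u}\max(1,u)\ge su_0/2$ and $su_0\le n$, which proves the second. ∎

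**Proof of Theorem 1(ii).** Let $(x,y)$ be achievable. The proof of Theorem 3 in Lecué (2006) gives $M$ densities on $[0,1]^d$, with values in $[3/4,5/4]$, over which the minimax forward risk is at least $c\log M/n$. Thus $x\gtrsim\log M$. Theorem 4 at $u_0$ gives $y\gtrsim su_0$.

If $48y/s>\log M$, take $u=\log M$, for which $Mu^*\le2$. Otherwise take $u=\max(u_0,48y/s)$. Then $y\gtrsim su$ and (4) holds, so $x\gtrsim Mu^*$. ∎

**Remark.** In the dictionary of Theorem 4, a convex combination $\hat f=\sum_it_if_i$ has $\hat f(S_j)\ge(1-t_j)\delta$, so $|A|\le2$. For $u=\log M$ and $M>256$, this contradicts (5). Hence every convex aggregate has maximal reverse risk greater than $s\log M/(48n)$, whatever its weights.

The exact constant comes from disjoint holes.

**Theorem 5.** *For $a\in(0,1)$,*
$$\liminf_{n\to\infty}nR_n(\beta)\ge(1-a)V-Ca^{-2}\log^2(Ms).$$

**Proof.** We first exchange the infimum and the supremum in $V$. The function $D(v,u)$ is convex in $u$. For $v>u$, its derivative in $v$ is $\alpha\log(v/u)+\beta(1-u/v)$, which is positive and concave. Its integral $D(\cdot,u)$ is therefore log-concave on $(u,\infty)$. Thus $e^{-v}D(v,u)$ extends to a continuous quasi-concave function of $e^{-v}\in[0,1]$. The minimax theorem of Sion (1958) gives
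$$V=\sup_{v>0}h_v(Me^{-v}),\qquad\text{where}\quad h_v(z)=\inf_{u>0}\{\beta su+zD(v,u)\}.$$
The function $h_v$ is concave and nondecreasing, with $h_v(0)=0$ and $h_v\le sv$.

Fix $v$ and put $\mu=Me^{-v}$. It suffices to prove the bound with $h_v(\mu)$ in place of $V$. If $\mu<4/a^2$, take $u=1/s$ and use $v\le\log M+\log_+(1/\mu)$. This gives
$$h_v(\mu)\le1+\mu v(1+\log s+v)\lesssim a^{-2}\log^2(Ms),$$
and there is nothing to prove. Assume then that $\mu\ge4/a^2$, so that $v\le\log M$.

For large $n$, take disjoint sets $S_1,\dots,S_M$ of equal measure, and let $f_j$ have a hole on $S_j$. Choose the measure so that $f_j(S_i)=v/n$ for $i\ne j$. Then $f_j(S_j)=\eta v/n$.

Let $I$ be the set of indices $i$ such that $S_i$ contains no observation, and put $U_i=n\hat f(S_i)$. By (2), and by (3) with $t=s$, the loss $\mathcal L_j$ at $f_j$ satisfies
$$n\mathcal L_j\ge\beta sU_j-2v+\sum_{i\in I\setminus\{j\}}D(v,U_i).$$
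Summing over $j\in I$ and regrouping,
$$\sum_{j\in I}n\mathcal L_j\ge\sum_{j\in I}\big[\beta sU_j+(|I|-1)D(v,U_j)-2v\big]\ge\sum_{j\in I}\big[h_v(|I|-1)-2v\big].$$
All the $f_j$ with $j\in I$ have the same likelihood. Multiply by this likelihood, take $\mathbb E_0$ and use symmetry to get
$$n\max_j\mathbb E_j\mathcal L_j\ge\mathbb E_1\big[\mathbf 1_{\{1\in I\}}h_v(|I|-1)\big]-2v .$$
By the Poisson limit theorem, the right side tends to $e^{-\eta v}\,\mathbb Eh_v(N)-2v$, where $N$ is binomial with parameters $M-1$ and $e^{-v}$.

We have $h_v(N)\ge h_v(\mu)\min(1,N/\mu)$ and $\mathbb E(\mu-N)_+\le2\sqrt\mu\le a\mu$. Hence $\mathbb Eh_v(N)\ge(1-a)h_v(\mu)$. The factor $e^{-\eta v}$ costs at most $\eta sv^2\le v^2$, and $v\le\log M$. ∎

The last lower bound concerns densities outside the dictionary. Put
$$\kappa(f)=\min_jK(f_j|f).$$
The proof uses the familiar random-sign perturbation (Paninski, 2008). Bousquet, Kane and Moran (2019) use a related argument to bound leading constants in total variation.

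**Theorem 6.** *There is a dictionary such that, for every $n$ and every estimator,*
$$\sup\{\mathbb E_fK(\hat f|f):f\in\mathcal F_s,\ \kappa(f)\le\log2\}\ge s/4-\log2 .$$

**Proof.** Split the cube into halves $S_1,S_2$. For $i=1,2$, let $f_i$ equal $\eta$ on $S_i$ and $2-\eta$ elsewhere. Repeat these densities if $M>2$.

Cut each half into $N$ pairs of equal cells. Let $f_{i,\sigma}$ equal $1$ outside $S_i$. On each pair in $S_i$, let it equal $\eta$ on one cell and $2-\eta$ on the other, according to a vector of signs $\sigma$. These densities and the uniform density all have $\kappa\le\log2$.

Let $W$ be the union of the pairs that contain an observation, and let $E$ be the event that no pair contains two. Since $\int\hat f\log\hat f\ge0$,
$$K(\hat f|f_{i,\sigma})\ge s\,\hat f(\{f_{i,\sigma}=\eta\})-\log2 .$$
On $E$, the likelihood averaged over $\sigma$ equals one, and the signs of the empty pairs remain uniform given the sample. The risk averaged over $i$ and $\sigma$ is therefore at least
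$$\frac s4\,\mathbb E_0\big[\mathbf 1_E(1-\hat f(W))\big]-\log2 .$$
We may assume that $\mathbb E_0K(\hat f|1)\le s$. By (2) and (3), $K(\hat f|1)\ge\hat f(W)\log(2N/n)-1$. So $\mathbb E_0\hat f(W)\to0$ as $N\to\infty$, while $\mathbb P_0(E)\to1$. ∎

Letting $s\to\infty$ and dilating the cube shows that, for $q=1$, the excess reverse risk bounded from below in Theorem 3 of Lecué (2006) is in fact infinite.

## 4. Upper bounds

We use two known results, stated as Theorems 5 and 6 in Lecué (2006). For a sample of size $n_1$, put $\rho=(\log M)/n_1$.

* (Yang, 2000.) There is a convex aggregate $b_1$ such that $\mathbb E_fK(f|b_1)\le\min_jK(f|f_j)+\rho$ for all $f$.
* (Birgé, 2006.) There is an estimator $b_0$ such that $\mathbb E_fH^4(f,b_0)\lesssim\min_jH^4(f,f_j)+\rho^2$ for all $f$. Replacing it by the nearest $f_j$, we may assume that it belongs to the dictionary.

We also need the following inequalities, for $x,y>0$ and $T\ge1$:
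$$(\sqrt x-\sqrt y)^2\le k(x,y),\qquad x\log_+\frac x{4y}\le k(x,y),\tag{6}$$
$$k(x,y)\le(2+\log T)(\sqrt x-\sqrt y)^2+x\log_+\frac x{Ty},\tag{7}$$
$$x\le2y+2(\sqrt x-\sqrt y)^2,\qquad x\mathbf 1_{\{x\ge4y\}}\le4(\sqrt x-\sqrt y)^2 .\tag{8}$$
Only (7), a form of Lemma 5 in Birgé and Massart (1998), needs comment. It follows from $k(x,y)\le(2+\log_+(x/y))(\sqrt x-\sqrt y)^2$. Put $z=\sqrt{x/y}$. For $z\ge1$ this inequality reads $2(2z-1)\log z\le(z-1)(3z-1)$, which follows by differentiating and using $\log z\le z-1$. For $z\le1$ it reads $\log(1+t)\ge t-t^2/2$, with $t=1/z-1$.

In particular, $H^2\le K\le(2+s)H^2$ on $\mathcal F_s$.

We first build a pilot that is accurate for both the Hellinger and the forward loss. Compton et al. (2026) also smooth a Hellinger pilot by mixing in order to control its KL loss.

**Lemma 1.** *There is a convex aggregate $b$, based on $n_1$ observations, such that for all $f\in\mathcal F_s$, with $r=H^2(f,b)$ and $\kappa=\kappa(f)$,*
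$$\mathbb Er^2\lesssim(\kappa+\rho)^2,\qquad \mathbb EK(f|b)\lesssim s\kappa+\rho .$$

**Proof.** Let $b=(1-t)b_0+tb_1$, with $t=\min\{1,\rho/H^2(b_0,b_1)\}$. Convexity gives $H^2(b,b_0)\le\rho$, and the first bound follows. If $\kappa\ge\rho$, the second follows from $K(f|b)\le(2+s)r$.

Suppose that $\kappa<\rho$. Since $b\ge tb_1$, inequality (7) with $T=4/t$ and then (6) give
$$K(f|b)\le(2+\log(4/t))\,r+K(f|b_1).$$
Moreover $\log(1/t)\le2H(b_0,b_1)/\sqrt\rho$, so
$$r\log(1/t)\le r^2/\rho+H^2(b_0,b_1)\le r^2/\rho+2H^2(f,b_0)+2K(f|b_1).$$
Take expectations and use $\min_jK(f|f_j)\le(2+s)\kappa$. ∎

We now define the aggregate. Its ingredients are:

* a finite family $\mathcal B$ of sets, with caps $c_B>0$;
* numbers $a\in(0,1]$ and $\tau\in(0,1/2]$;
* a continuous, decreasing, strictly convex function $\varphi$ on $(0,1]$ with $\varphi(1)=0$.

Among functions $\gamma$ with values in $[0,1]$, minimize
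$$\int b\,\varphi\big(\tau+(1-\tau)\gamma\big)\qquad\text{subject to}\qquad\int_Bb\gamma\le(1+a)c_B\quad(B\in\mathcal B).\tag{9}$$
By Jensen's inequality, we may take $\gamma$ constant on the atoms generated by $\mathcal B$. So (9) is a finite-dimensional convex program. Its solution is unique almost everywhere, and equals $1$ outside $\bigcup\mathcal B$.

Let $\gamma$ be the solution and $Q$ the minimum value. Set
$$\tilde\gamma=\tau+(1-\tau)\gamma,\qquad\zeta=\int b(1-\tilde\gamma),\qquad\hat\gamma=\tilde\gamma+\zeta,\qquad\hat f=b\hat\gamma .$$
Then $\hat f$ is a density, and $\tau\le\hat\gamma\le\min(2,\gamma+\tau+\zeta)$. Direct expansion gives
$$K(f|\hat f)=K(f|b)+\int b\,k(1,\hat\gamma)+\int(f-b)\log(1/\hat\gamma),\tag{10}$$
$$K(\hat f|f)=\int\hat\gamma\,k(b,f)+\int b\,k(\hat\gamma,1)+\int(f-b)(1-\hat\gamma).\tag{11}$$

The next lemma shows that the pilot's error is paid only once, however many constraints there are.

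**Lemma 2.** *Let $\lambda(x)=\min\{1,\min_{B\in\mathcal B:\,x\in B}c_B/f(B)\}$. Then*
$$Q\le(1+a)\int f\varphi(\lambda)+16a^{-2}\varphi(\tau)\,r .$$

**Proof.** Let $G=\{b\le(1+a)f\}$. The function $\lambda\mathbf 1_G$ is feasible in (9). Its cost on $G$ is at most $(1+a)\int f\varphi(\lambda)$, and its cost outside $G$ is $\varphi(\tau)\,b(G^c)$. On $G^c$ we have $(\sqrt b-\sqrt f)^2\ge a^2b/16$. ∎

In what follows, $b$ uses the first $n_1$ observations. The remaining $n_2=n-n_1$ observations have empirical measure $P'$, and $\mathbb E'$ denotes expectation given the first subsample.

**Theorem 7.** *Let $n\ge s\log M$ and $u_0\le u\le\log M$. For every dictionary there is an estimator $\hat f$ such that, for all $f\in\mathcal F_s$,*
$$\mathbb E_fK(f|\hat f)\lesssim s\kappa(f)+\frac{\log M+Mu^*}n,\qquad \mathbb E_fK(\hat f|f)\lesssim s\kappa(f)+\frac{su}n .$$

**Proof.** Take $n_1=\lfloor n/2\rfloor$, so that $s\rho\le3$. Put $J=\lceil\log_2s\rceil$. Let $\mathcal B$ consist of the sets
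$$B_{j,i}=\{b>2^if_j\},\qquad 1\le j\le M,\quad 2\le i\le J,$$
with caps $c_B=2P'(B)+16u/n_2$. Choose
$$a=1,\qquad\tau=\max\Big\{\frac1s,\frac u{2\log M}\Big\},\qquad\varphi(t)=1-t+\frac{\log(1/t)}w .$$
With $L=\log(1/\tau)$, we have
$$w+L\lesssim s,\qquad(w+L)\rho\lesssim\rho+wMe^{-u}/n .\tag{12}$$
The first bound follows from $u,\tau\ge1/s$. For the second, note that $w+L\lesssim1$ if $u\ge\frac12\log M$. Otherwise $Me^{-u}\ge\sqrt M$ and $L\le w+\log(2\log M)$.

*Step 1: the value of the program.* Fix $j$ and condition on the first subsample. Call a set $B=B_{j,i}$ *deficient* if $f(B)>c_B$. Let $\xi_j$ be $n_2$ times the largest $f$-mass of a deficient set $B_{j,i}$, or $0$ if there is none. Either $\xi_j=0$ or $\xi_j>16u$.

The sets $B_{j,i}$ decrease with $i$. The ratios $P'(B_{j,i})/f(B_{j,i})$ therefore form a martingale as long as the denominators are positive, as in Wellner (1978). A deficient set has ratio below $1/2$. Apply Doob's inequality to a negative exponential of this martingale, up to the last set of mass at least $x/n_2$. The binomial Chernoff bound then gives $\mathbb P'(\xi_j\ge x)\le e^{-x/8}$ for $x>0$. In particular $\mathbb P'(\xi_j>0)\le e^{-2u}$, and the Cauchy–Schwarz inequality gives
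$$\mathbb E'[\xi_j(2+\xi_j)]\lesssim e^{-u}.$$

Define $\lambda_j$ as $\lambda$ in Lemma 2, using only the sets $B_{j,i}$. It equals $1$ outside the largest deficient set, and is at least $16u/\xi_j$ on that set. Since $\log(\xi_j/(16u))\le\xi_j+w$,
$$\int f\varphi(\lambda_j)\le\xi_j(2+\xi_j)/n_2 .$$
As $\varphi(\lambda)\le\sum_j\varphi(\lambda_j)$, Lemma 2 yields
$$\mathbb E'Q\lesssim\frac{Me^{-u}}n+\frac{w+L}w\,r .\tag{13}$$
By the choice of $\varphi$, we also have $\zeta\le Q$ and $\int b\log(1/\tilde\gamma)\le wQ$.

*Step 2: the forward risk.* Using $\hat\gamma\ge\tilde\gamma\ge\tau$ and (8),
$$K(f|\hat f)\le K(f|b)+\int f\log(1/\tilde\gamma)\le K(f|b)+2wQ+2Lr .$$
Lemma 1, (12), (13) and (1) give the first assertion.

*Step 3: reduction of the reverse risk.* Put $\Delta=s\kappa+su/n$. By (1), $\rho+Me^{-u}/n\lesssim\Delta$.

We have $k(\hat\gamma,1)\le|1-\hat\gamma|\le1$, $\int b|1-\hat\gamma|\le2\zeta$ and $\int b(1-\hat\gamma)=0$. So (11) and (8) give
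$$K(\hat f|f)\le6\zeta+2r+\int\hat\gamma\,k(b,f).$$
Now use $\hat\gamma\le\gamma+\tau+\zeta$, and (7) with $T=16$:
$$K(\hat f|f)\lesssim\zeta+r+s\tau r+s\zeta r+\int b\gamma\log_+\frac b{16f}.\tag{14}$$
The first three terms have expectation $\lesssim\Delta$, by Lemma 1, (12), (13) and the choice of $\tau$. For the fourth, $\zeta\le1$ suffices when $\kappa\ge\rho$. When $\kappa<\rho$, (13) and Lemma 1 give
$$s\,\mathbb E(\zeta r)\lesssim s\rho\Big(\frac{Me^{-u}}n+\frac{w+L}w\rho\Big)\lesssim\Delta,$$
by (12) and $s\rho\le3$.

*Step 4: the last term of (14).* Choose $j$ with $K(f_j|f)=\kappa$, and write $B_i=B_{j,i}$. On $B_J$ the logarithm is at most $s$. Outside $B_J$ we have $b\le2sf_j$ and
$$\log_+\frac b{16f}\le\log_+\frac b{4f_j}+\log_+\frac{f_j}{4f}\le\sum_{i=2}^{J-1}\mathbf 1_{B_i}+\log_+\frac{f_j}{4f}.$$
The constraints in (9), together with (6), give
$$\int b\gamma\log_+\frac b{16f}\le2s\,c_{B_J}+2\sum_{i=2}^{J-1}c_{B_i}+2s\kappa .\tag{15}$$
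By (8),
$$f(B_i)\le2f_j(B_i)+2\kappa\le2^{3-i}H^2(b,f_j)+2\kappa\lesssim2^{-i}r+\kappa .$$
Hence $\mathbb E'c_{B_i}\lesssim2^{-i}r+\kappa+u/n$. Since $2^J\ge s\ge J$, the conditional expectation of (15) is $\lesssim r+s\kappa+su/n$. Its expectation is therefore $\lesssim\Delta$. ∎

Taking $f$ in the dictionary proves Theorem 1(i). Since $su/n\le1$, Theorem 6 shows that the coefficient of $\kappa(f)$ in the reverse bound has the optimal order.

Another choice of ingredients in (9) attains the exact constant.

**Theorem 8.** *For $a\in(0,1/2]$,*
$$\limsup_{n\to\infty}nR_n(\beta)\le(1+7a)V+Ca^{-3}\log^2(Ms).$$

**Proof.** Fix $u>0$. Take $n_1=\lfloor an\rfloor$, $T=Ms$ and $B_j=\{b>Tf_j\}$. Let $\mathcal B$ consist of those $B_j$ with $P'(B_j)=0$, and choose
$$c_B=u/n_2,\qquad\tau=1/s,\qquad\varphi(t)=\alpha k(1,t)+\beta k(t,1).$$
Let the true density be $f=f_{j_0}$, so that $\kappa=0$. Terms written $O(n^{-2})$ may depend on $M$, $s$ and $a$, but not on the dictionary or on $j_0$.

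Put $v_j=n_2f(B_j)$. Given the first subsample, $B_j$ belongs to $\mathcal B$ with probability at most $e^{-v_j}$. Also $v\,\varphi(\min(1,u/v))=D(v,u)$ and $\varphi(\tau)\le\log s$. Lemma 2 therefore gives
$$\mathbb EQ\le\frac{(1+a)M}{n_2}\sup_ve^{-v}D(v,u)+Ca^{-2}\rho\log s .\tag{16}$$
By (8),
$$\zeta\le b\Big(\bigcup\mathcal B\Big)\le2r+\frac2{n_2}\sum_jv_j\mathbf 1_{\{B_j\in\mathcal B\}} .$$
Since $v^2e^{-v}\le1$, it follows that $\mathbb E\zeta^2=O(n^{-2})$.

The formula for $\varphi$ makes sense on $(0,2]$. It decreases on $(0,1]$, and $\varphi(1+t)\le t^2/2$ for $t\ge0$. Hence $\int b\,\varphi(\hat\gamma)\le Q+\zeta^2/2$.

Let $\psi=\alpha\log(1/\hat\gamma)+\beta(1-\hat\gamma)$. Because $1/s\le\hat\gamma\le2$, we have $|\psi|\le\log s$ and $\psi^2\lesssim\varphi(\hat\gamma)\log s$. From $|f-b|\le2\sqrt b\,|\sqrt f-\sqrt b|+(\sqrt f-\sqrt b)^2$ we get
$$\int(f-b)\psi\le2\Big(r\int b\psi^2\Big)^{1/2}+r\log s\le a\int b\,\varphi(\hat\gamma)+Ca^{-1}r\log s .$$
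Adding (10) and (11) with weights $\alpha$ and $\beta$, we find that the loss is at most
$$(1+a)(Q+\zeta^2/2)+K(f|b)+Ca^{-1}r\log s+\beta\int\hat\gamma\,k(b,f).\tag{17}$$

It remains to bound the last integral. Write $B=B_{j_0}$. By (7), the part outside $B$ is at most $2(2+\log T)r$. On $B$ we have $k(b,f)\le sb$, and $b(B)\le4r$ by (8).

* If $B\in\mathcal B$, the part on $B$ is at most $s(1+a)u/n_2+4s(\tau+\zeta)r$.
* If $B\notin\mathcal B$, it is at most $8sr$. This event has conditional probability at most $n_2f(B)\le4nr/T$.

Lemma 1 now gives
$$\mathbb E\int\hat\gamma\,k(b,f)\le\frac{(1+a)su}{n_2}+C\rho\log T+\frac{Cn\rho^2}M+O(n^{-2}).$$
Insert this bound and (16) into (17). Since $n\rho\to(\log M)/a$ and $n/n_2\to1/(1-a)$,
$$\limsup_{n\to\infty}nR_n(\beta)\le\frac{(1+a)^2}{1-a}\Big\{\beta su+M\sup_ve^{-v}D(v,u)\Big\}+Ca^{-3}\log^2(Ms).$$
The factor in front is at most $1+7a$. Take the infimum over $u$. ∎

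Theorem 3 follows from Theorem 5 and from Theorem 8 applied with $a/7$.

## References

L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, 42, 2006.

L. Birgé and P. Massart. Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli*, 4, 1998.

O. Bousquet, D. Kane and S. Moran. The optimal approximation factor in density estimation. *COLT*, 2019.

C. Butucea, J.-F. Delmas, A. Dutfoy and R. Fischer. Optimal exponential bounds for aggregation of estimators for the Kullback–Leibler loss. *Electron. J. Statist.*, 11, 2017.

O. Catoni. *Statistical Learning Theory and Stochastic Optimization*. Springer, 2004.

S. Compton, G. Lugosi, J. Mourtada, J. Qian and N. Zhivotovskiy. Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142, 2026.

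G. Lecué. Lower bounds and aggregation in density estimation. *J. Mach. Learn. Res.*, 7, 2006. Theorem numbers refer to arXiv:math/0603448.

H. Liu, C.-Y. Wei and J. Zimmert. Reverse-KL policy distillation: statistical guarantees and limits. arXiv:2610.30844, 2026.

B. K. Natarajan. On learning Boolean functions. *STOC*, 1987.

L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inform. Theory*, 54, 2008.

M. Sion. On general minimax theorems. *Pacific J. Math.*, 8, 1958.

J. A. Wellner. Limit theorems for the ratio of the empirical distribution function to the true distribution function. *Z. Wahrsch. Verw. Gebiete*, 45, 1978.

Y. Yang. Mixing strategies for density estimation. *Ann. Statist.*, 28, 2000.

Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 13, 1985.
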